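# The computational threshold for stable recovery of all group sparse vectors under Gaussian designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The group zero-norm regularized least squares estimator recovers all group sparse vectors from fewer samples than its $\ell_{2,1}$ relaxation, and multi-stage convex relaxations are meant to close this gap. We determine how much of it an efficient method can close when the design is standard Gaussian. For $s$ active groups out of $m$, each of size $d$ small compared with $s$ and $m/s$, we give an explicit sample size $n_*$. Above $n_*$, the $\ell_{2,1}$ estimator stably recovers every signal. Any polynomial-time method that does so with a fixed fraction of $n_*$ solves negatively spiked sparse PCA in its conjecturally hard regime. For $d=1$ we have $n_*\sim2e\,s\log(m/s)$, so under that conjecture the Donoho–Tanner strong threshold is optimal, to the leading constant, among all efficient stable decoders. In the very sparse regime we prove the lower bound without any conjecture for multi-stage convex relaxations, including the GEP-MSCRA of Bi and Pan.

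## 1 Introduction

In grouped regression, a coefficient vector $\overline x\in\mathbb R^{md}$ is divided into $m$ groups $\overline x_i\in\mathbb R^d$, and one observes
$$b=\sum_{i=1}^mA_i\overline x_i+\varepsilon=A\overline x+\varepsilon,\qquad A_i\in\mathbb R^{n\times d},\quad\|\varepsilon\|\le\eta. \tag{1}$$
We call $\overline x$ *$s$-sparse* if at most $s$ of its groups are nonzero. The case $d=1$ is ordinary sparse regression. Write $\mathcal G(x)=(\|x_1\|,\dots,\|x_m\|)$. The two basic estimators are the group zero-norm estimator
$$\widehat x\in\arg\min_x\Big\{\frac{\nu}{2n}\|Ax-b\|^2+\|\mathcal G(x)\|_0\Big\} \tag{2}$$
and its convex relaxation [3, 6]
$$\min_x\big\{\|\mathcal G(x)\|_1:\ \|Ax-b\|\le\eta\big\}. \tag{3}$$

Bi and Pan [1] recast (2), with an added box constraint, as an exact penalty problem. They attacked it with GEP-MSCRA, a sequence of weighted $\ell_{2,1}$ problems in the spirit of [4]. Their guarantees assume a restricted strong convexity condition under which the convex estimator is already accurate, and later work [2] looks for weaker conditions. This leaves a basic question: *is there a sample size at which some efficient method handles every sparse signal, although the convex relaxation does not?*

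Call a decoder $\mathcal D$ **$K$-stable on $A$** if
$$\|\mathcal D(A,b,\eta)-\overline x\|\le K\eta/\sqrt n$$
for every $s$-sparse $\overline x$, every $\eta>0$ and every $b$ satisfying (1). We take $A$ with independent $N(0,1)$ entries and put $\Lambda=\log(m/s)$.

For $d=1$ and $s/m$ small, Donoho and Tanner [5] showed that $\ell_1$ minimization needs about $2s\Lambda$ samples for a fixed signal and about $2e\,s\Lambda$ samples for all signals. The latter is the *strong threshold*. For long groups, about $4sd$ samples suffice for all signals [6, 7].

For general algorithms, the overlap gap and low-degree results of [9, 10] concern signals independent of $A$, so they cannot reach beyond $2s\Lambda$. The reductions in [11, 13, 14] use ill-conditioned or correlated designs. The lower bound of [16] concerns certification of the restricted isometry property, which a decoder need not perform.

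In Section 2 we define a threshold $n_*\asymp s(d+\Lambda)$, which interpolates between $2e\,s\Lambda$ and $4sd$. Our results for $n=\lfloor\alpha n_*\rfloor$ are as follows.

- **Above the threshold.** If $\alpha>1$, then (3) is stable with overwhelming probability. The estimator $\widehat x$ is stable for all $\alpha>1/2$, and for all $\alpha>0$ when $d=o(\Lambda)$ (Theorem 2.1).
- **Below the threshold, all efficient methods.** If $\alpha<1$, a polynomial-time stable decoder solves negatively spiked sparse PCA in a regime where that problem is believed to be hard (Theorem 4.2). This is the main result.
- **Below the threshold, multi-stage methods.** If $\alpha<1$ and $n=m^{o(1)}$, there are signals on which GEP-MSCRA selects no true group during $m^c$ stages (Theorem 4.3). This statement is unconditional.

The obstacle is that, just below $n_*$, typical signals are easy. A reduction must therefore produce a signal that is exceptional for the design, without knowing the signal, while keeping the design Gaussian. We plant a submatrix with an abnormally small singular value and give the decoder the corresponding left singular vector. Theorem 4.1 shows that the design alone carries no statistical trace of this, all the way up to $n_*$.

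The link between sparse PCA and regression comes from [12, 13, 14]. Statistically invisible planting goes back at least to [18], second moment bounds for spiked Wishart models appear in [19], and mixture representations of a Gaussian are used for reductions in [20]. The upper bound uses the exponential form of Gordon's inequality, following [8].

We end with notation and standing conditions. Throughout, for some fixed $\epsilon>0$,
$$s\to\infty,\qquad s(d+\Lambda)=o(m),\qquad s(d+\Lambda)\log m\le s^{2-\epsilon}. \tag{4}$$
In particular $\Lambda\to\infty$. For $d=1$, these conditions allow all $(\log m)^3\le s=o(m)$. We write $\mu=n/s$, and $A_S$ for the submatrix formed by the groups in $S$. Positive constants $c,C$ may depend on fixed parameters but not on $s,m,d$. Algorithms use real arithmetic, Gaussian sampling and evaluation of explicit one-dimensional densities.

## 2 A threshold for the convex relaxation of $\widehat x$

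For real $\mu>d\ge0$ and $y>0$, define
$$h_d(y)=\frac12\Big(y-d-d\log\frac yd\Big),\qquad j_d(\mu,y)=\int_y^{(\sqrt\mu-\sqrt d)^2}\frac{\sqrt{(\mu+d-t)^2-4\mu d}}{2t}\,dt .$$
Here $h_0(y)=y/2$, and $j_d(\mu,y)=0$ if $y\ge(\sqrt\mu-\sqrt d)^2$. Both functions are continuous and jointly homogeneous of degree one. The function $h_d$ increases strictly to infinity on $y\ge d$, and $j_d(\cdot,y)$ does so on $\mu\ge(\sqrt y+\sqrt d)^2$. Define $y_*$ and $\mu_*$ in these ranges by
$$h_d(y_*)=\Lambda,\qquad j_d(\mu_*,y_*)=\Lambda,\qquad\text{and set}\quad n_*=s\mu_*. \tag{5}$$

As functions of $(d,\Lambda)$, both $y_*$ and $\mu_*$ are homogeneous of degree one. They are continuous and positive on the compact segment $\{d,\Lambda\ge0,\ d+\Lambda=1\}$. Hence $y_*\asymp\mu_*\asymp d+\Lambda$, and $\sup y_*/\mu_*<1$. Also $\mu_*\ge4d$.

**Example 2.1.** At $d=0$ we have $y_*=2\Lambda$ and $2j_0(\mu,y)=\mu\log(\mu/y)-\mu+y$, so $\mu_*=ey_*$. Thus $n_*\sim2e\,s\Lambda$ whenever $d=o(\Lambda)$.

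**Example 2.2.** At $\Lambda=0$ we have $y_*=d$ and $\mu_*=4d$. Thus $n_*\sim4sd$ whenever $\Lambda=o(d)$.

**Theorem 2.1.** *Let $n=\lfloor\alpha n_*\rfloor$ with $\alpha$ fixed. In each case below there are constants $K,c$ such that the decoder is $K$-stable on $A$ with probability at least $1-e^{-cn}$.*

*(a) The decoder is (3), and $\alpha>1$.*

*(b) The decoder is (2) with a suitable $\nu$, and either $\alpha>1/2$, or $\alpha>0$ and $d=o(\Lambda)$.*

The proof is in Appendix B.

**Remark 2.1.** Informally, for a fixed unit vector $\omega$, about $s$ of the $m$ scores $\|A_i^T\omega\|^2$ exceed $y_*$. A given $A_S$ has a squared singular value below $sy$ with probability about $e^{-sj_d(\mu,y)}$. So below $n_*$, some support $S$ has a left singular vector whose average score on $S$ is exceeded by many irrelevant groups. The next section makes this picture into a reduction.

## 3 A reduction from negatively spiked sparse PCA

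Let $S$ be a uniformly random $s$-subset of $\{1,\dots,M\}$ and let $v=\mathbf 1_S/\sqrt s$. In *negatively spiked sparse PCA* one observes independent samples from $N(0,I-\beta vv^T)$, where $\beta\in(0,1)$.

We first choose the score level of the planted groups.

**Lemma 3.1.** *There is $\alpha_0<1$ with the following property. If $\alpha\in[\alpha_0,1)$ and $n=\lfloor\alpha n_*\rfloor$, there are a constant $\delta>0$ and, for large $s$, a number $y$ such that*
$$d\le y\le(1-\delta)\mu,\qquad j_{d-1}(\mu,y)\le(1-\delta)\Lambda, \tag{6}$$
$$me^{-h_{d-1}(y)}\ge m^{\delta},\qquad me^{-h_{d-1}(y)}/n\to\infty. \tag{7}$$

**Proof.** Take $\alpha_0\in(\sup y_*/\mu_*,1)$. For small $\delta$, every $y\in[d,y_*]$ then satisfies the first part of (6).

Suppose $d\ge C_0\Lambda$, with $C_0$ a large constant. By Example 2.2, $\mu<(\sqrt d+\sqrt{d-1})^2$. Take $y=d$. Then $j_{d-1}(\mu,y)=0$ and $h_{d-1}(y)\le1/2$, and (7) follows from $n=o(m)$.

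Suppose $d\le C_0\Lambda$. By compactness, $j_d(\alpha\mu_*,y_*)/\Lambda$ is at most a constant smaller than $1$. Take $y=(1-\delta')y_*$ with $\delta'$ a small constant. Then $y\ge d$, and both $j_d(\mu,y)$ and $h_d(y)$ are at most $(1-2\delta)\Lambda$ for some $\delta>0$. By homogeneity and uniform continuity, replacing $d$ by $d-1$ changes them by $o(\Lambda)$. Finally, $me^{-(1-\delta)\Lambda}=se^{\delta\Lambda}\ge m^\delta$, while $n=O(s\Lambda)$. ∎

Fix such $\alpha,\delta,y$ and a constant $\beta\in(1-\delta/2,1)$. Put
$$\gamma=\beta^{1/4},\qquad\sigma=\sqrt{1-\gamma^2},\qquad\tau=\tfrac12\sigma e^{-h_{d-1}(y)},\qquad M=\lfloor\tau m/2\rfloor.$$
By (7), $M\ge m^{\delta/2}$ and $M/n\to\infty$.

Let $\mathcal Z$ be the law of $\gamma\sqrt y\,u+\sigma g$, where $u$ is uniform on the unit sphere of $\mathbb R^d$ and $g\sim N(0,I_d)$. By Lemma A.2(b), its density relative to $N(0,I_d)$ is at most $1/(2\tau)$. Hence
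$$\mathcal Z'=\frac{N(0,I_d)-\tau\mathcal Z}{1-\tau}$$
is a probability law, and it can be sampled by rejection.

> **Algorithm 3.1** (sparse PCA from a decoder $\mathcal D$). The input is $B\in\mathbb R^{(n-1)\times M}$, whose rows are the samples. All draws below are independent.
>
> **(S.0)** Draw $t=s+\mathrm{Bin}(m-s,\tau)$, and stop if $t<M$. Append $t-M$ standard Gaussian columns to $B$. Label its columns $B_i$ by distinct uniformly random indices in $\{1,\dots,m\}$, and let $T$ be the set of labels.
>
> **(S.1)** Draw standard Gaussian matrices $G_i\in\mathbb R^{(n-1)\times d}$. For $i\in T$, draw $u_i,g_i$ as above and set
> $$z_i=\gamma\sqrt y\,u_i+\sigma g_i,\qquad H_i=B_iu_i^T+G_i(I-u_iu_i^T).$$
> For $i\notin T$, draw $z_i\sim\mathcal Z'$ and set $H_i=G_i$.
>
> **(S.2)** Draw a Haar orthogonal matrix $[\omega\ \ O]$ with first column $\omega\in\mathbb R^n$. Set
> $$A_i=\omega z_i^T+OH_i,\qquad b=\gamma\sqrt{sy}\,\omega,\qquad\eta=2\sqrt{(1-\beta)n}.$$
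>
> **(S.3)** Compute $x=\mathcal D(A,b,\eta)$. For each original column, with label $i$, output $\widehat v_i=\langle x_i,u_i\rangle$.

Define the *planted law* $\mathbb P$ as follows. Draw independently and uniformly an $s$-subset $S\subset\{1,\dots,m\}$, a unit vector $\omega$, and unit vectors $u_i$ for $i\in S$. Stack the $u_i$ into $u\in\mathbb R^{sd}$. Let $A_{S^c}$, $g$ and $G$ be independent standard Gaussian arrays, and set
$$A_S=\omega(\gamma\sqrt y\,u+\sigma g)^T+(I-\omega\omega^T)\,G\,\big(I-\tfrac\beta suu^T\big)^{1/2}. \tag{8}$$
Let $\overline x_S=u/\sqrt s$, $\overline x_{S^c}=0$ and $b=\gamma\sqrt{sy}\,\omega$.

**Lemma 3.2.** *If the rows of $B$ have law $N(0,I-\beta vv^T)$, the instance built by Algorithm 3.1 can be coupled to $\mathbb P$ with failure probability $e^{-cM}$. Under $\mathbb P$, we have $\|b-A\overline x\|\le\eta$ with probability at least $1-e^{-n/2}$.*

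**Proof.** Since $\mathbb Et\ge2M$, the algorithm stops with probability at most $e^{-cM}$. Otherwise it agrees with an ideal version that receives a sparse PCA matrix with exactly $t$ columns.

In the ideal version the labelled support $S$ is uniform, and each $i\notin S$ belongs to $T$ independently with probability $\tau$. Hence $z_i\sim\tau\mathcal Z+(1-\tau)\mathcal Z'=N(0,I_d)$ for $i\notin S$. Columns of $B$ outside $S$ are standard Gaussian and independent of those in $S$, so $A_{S^c}$ is standard Gaussian and independent of $(\omega,u,A_S)$. Given $u$, the rows of $H_S$ have covariance $I-\frac\beta suu^T$. This gives (8).

Given $\omega$ and $u$, the vector $A\overline x-b$ is centered Gaussian with covariance
$$\sigma^2\omega\omega^T+(1-\beta)(I-\omega\omega^T)\preceq(1-\beta)I.$$
Gaussian concentration gives the last claim. ∎

**Remark 3.1.** **(a)** The directions $u_i$ are known to the reduction. This is why scalar sparse PCA suffices for every group size.

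**(b)** Since $M\ge m^{\delta/2}$, time polynomial in $m$ is polynomial in $M$.

**(c)** We treat deterministic decoders. A randomized decoder that succeeds with probability $2/3$ on each admissible input can be run $n$ times. Selecting an output within $2K\eta/\sqrt n$ of a majority of the outputs gives constant $3K$ with failure probability $e^{-cn}$, which is enough below.

## 4 Computational lower bounds

### 4.1 The planted design is statistically Gaussian

A decoder is only required to work on most Gaussian matrices. The next theorem allows us to run it on the planted design. Let $\mathbb Q$ be the standard Gaussian law on $\mathbb R^{n\times md}$.

**Theorem 4.1.** *With the parameters of Section 3, the marginal law $\mathbb P_A$ of the design satisfies $\chi^2(\mathbb P_A\|\mathbb Q)\to0$.*

The proof is in Appendix C.

### 4.2 Polynomial-time decoders

Sparse PCA with $N$ samples is believed to be hard when $N$ is well below both the spectral threshold, of order $M$, and the thresholding scale $s^2$. We use the range
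$$s\to\infty,\qquad s\le N=o(M),\qquad N\log M\le s^{2-\epsilon'}\quad\text{for some fixed }\epsilon'>0. \tag{9}$$
For detection, the spike should have mean zero, since otherwise the all-ones direction may reveal its presence. We therefore put
$$v^\circ=\frac{\mathbf 1_S-(s/M)\mathbf 1}{\sqrt{s(1-s/M)}}.$$

**Assumption 1.** *For every fixed $\beta\in(0,1)$ and every sequence satisfying (9), no polynomial-time test distinguishes $N$ samples of $N(0,I-\beta v^\circ v^{\circ T})$ from $N$ samples of $N(0,I)$ with both error probabilities tending to zero.*

Hardness of negatively spiked models is studied or assumed in [13–17]. The priors and parameter ranges vary between these papers, so Remark 4.1 checks the usual low-degree evidence for exactly this model.

**Theorem 4.2.** *Fix $\alpha\in(0,1)$ and $K$, and let $n=\lfloor\alpha n_*\rfloor$. Suppose that a polynomial-time decoder is $K$-stable on a standard Gaussian $A$ with probability $1-f$. Then there are a constant $\beta<1$ and parameters $N,M$ satisfying (9) for which the following hold.*

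*(a) From $N$ samples of $N(0,I-\beta vv^T)$, a polynomial-time algorithm finds $\widehat v$ with $\|\widehat v-v\|\le1/10$, with probability at least $1-f-o(1)$.*

*(b) If $f\le e^{-cs}$ for some $c>0$, or if $f\to0$ and $n=m^{o(1)}$, then Assumption 1 fails.*

**Proof.** A decoder may ignore extra rows at the cost of a constant factor in $K$. So we may assume $\alpha\ge\alpha_0$. Choose $\beta>\max(0.9,1-\delta/2)$ with $2K\sqrt{1-\beta}\le1/10$. Take $M$ as in Section 3 and $N=2(n-1)$. Then (9) follows from (4) and (7).

(a) Run Algorithm 3.1 on the first $n-1$ samples. If the decoder is $K$-stable on $A$ and $\|b-A\overline x\|\le\eta$, then
$$\|\widehat v-v\|\le\|x-\overline x\|\le2K\sqrt{1-\beta}\le1/10.$$
By Theorem 4.1 and Cauchy–Schwarz, the designs on which the decoder is not $K$-stable have $\mathbb P_A$-probability at most $\min\{f+o(1),\sqrt{2f}\}$. With Lemma 3.2, the total failure probability is
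$$f'\le\min\{f+o(1),\sqrt{2f}\}+e^{-cn}.$$

(b) Since $\langle v,v^\circ\rangle^2=1-s/M$, we have
$$\mathrm{KL}\big(N(0,I-\beta v^\circ v^{\circ T})\,\big\|\,N(0,I-\beta vv^T)\big)=\frac{\beta^2s}{2(1-\beta)M}.$$
For any two laws and any event $E$, data processing gives $P_1(E)\log(1/P_2(E))\le\mathrm{KL}(P_1\|P_2)+\log2$. So, on samples with spike $v^\circ$, the algorithm of part (a) fails with probability at most
$$\frac{Cns/M+\log2}{\log(1/f')}.$$
This tends to zero in both cases, because $ns/M=o(s)$ always, and $ns/M\to0$ when $n=m^{o(1)}$.

Use the remaining samples to compute the empirical second moment in the direction $\widehat v/\|\widehat v\|$. Declare a spike if it is below $3/4$, and declare none if no nonzero $\widehat v$ was produced. The true variance in this direction is $1$ under the null. Under the alternative it is at most $1/2$ with probability $1-o(1)$. Both errors therefore tend to zero. ∎

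**Corollary 4.1.** *Suppose Assumption 1 holds. A polynomial-time decoder that is $O(1)$-stable with probability $1-e^{-\Omega(n)}$ exists for every fixed $\alpha>1$ and for no fixed $\alpha<1$. For $d=1$, the threshold is $(2e+o(1))\,s\log(m/s)$.*

In particular, when $\alpha<1$ lies in the range of Theorem 2.1(b), no polynomial-time algorithm computes $\widehat x$ for all $(b,\nu)$ on an overwhelming fraction of Gaussian designs, under the same assumption.

**Remark 4.1.** **(a)** Let $L^{\le D}$ be the projection of the likelihood ratio in Assumption 1 onto polynomials of degree at most $D$. The spiked Wishart formula of [15] gives, for independent spikes $v_1^\circ,v_2^\circ$,
$$\|L^{\le D}\|^2=\sum_{k\le D/2}\binom{N/2+k-1}{k}\beta^{2k}\,\mathbb E\langle v_1^\circ,v_2^\circ\rangle^{2k}.$$
The overlap is $(r-s^2/M)/(s-s^2/M)$, with $r$ hypergeometric. Bernstein's inequality for sampling without replacement gives $\mathbb E|r-s^2/M|^{2k}\le[C(ks^2/M+k^2)]^k$. Hence the $k$th term is at most
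$$\big[C(N+k)(1/M+k/s^2)\big]^k.$$
Under (9), it follows that $\|L^{\le D}\|^2=1+o(1)$ for all $D=o(s^2/N)$. This is evidence for Assumption 1, not a proof of it.

**(b)** If one assumes instead that estimating $v$ with constant success probability is hard in the range (9), then part (a) excludes decoders that are stable on any constant fraction of designs.

### 4.3 Multi-stage convex relaxation

By a *multi-stage convex relaxation* we mean a method whose $k$th iterate $x^k$ is the least-norm minimizer of
$$\frac12\|Ax-b\|^2+\sum_{i=1}^m\lambda_i^k\|x_i\|.$$
The weights $\lambda_i^k\ge0$ may be any measurable functions of $b,x^1,\dots,x^{k-1}$. We require only that all groups that have vanished in every earlier iterate receive a common weight $\lambda^k>0$.

This class contains GEP-MSCRA without the box constraint and with a constant starting vector $w^0$. Any generating function $\phi$ and any update of the penalty factor based on the iterates are allowed.

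**Theorem 4.3.** *Fix $\alpha\in(0,1)$ and $\epsilon_0>0$, and let $n=\lfloor\alpha n_*\rfloor=m^{o(1)}$. There is $c>0$ such that the following holds for each multi-stage convex relaxation, with probability $1-o(1)$ over a standard Gaussian $A$. There exist $\overline x$ with exactly $s$ nonzero groups, each of norm $s^{-1/2}$, and $b$ with $\|b-A\overline x\|\le\epsilon_0\sqrt n$, such that $x^k$ vanishes on the support of $\overline x$ for all $k\le m^c$.*

The proof is in Appendix C and uses no hardness assumption.

## 5 Conclusions

For Gaussian designs in the range (4), the group zero-norm estimator stably recovers all sparse vectors well below $n_*$. Under Assumption 1, polynomial-time methods cannot share this advantage: the $\ell_{2,1}$ estimator already has the optimal leading constant. This does not conflict with the bias reduction proved in [1], or with gains for signals chosen independently of the design.

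The general lower bound is conditional, concerns bounded stability constants and adversarial noise, and identifies only the leading order as $s/m\to0$. We have not treated decoders that work only on exactly noiseless data, or the threshold at a fixed positive ratio $s/m$.

## Appendix A

**Lemma A.1.** *(a) Let $0<d<1$ and $0<y<(1-\sqrt d)^2$. Let $0<\kappa_-<\kappa_+<1$ satisfy $\kappa_-\kappa_+=d$ and $(1-\kappa_-)(1-\kappa_+)=y$. Put*
$$X_*=\frac{1-\kappa_+}{1-\kappa_-},\qquad Y_*=\frac{\kappa_-}{\kappa_+}X_*.$$
*Then $2j_d(1,y)=-\log X_*+d\log Y_*-(\kappa_+-\kappa_-)$.*

*(b) If $\mu>d\ge0$, $0<y\le\mu$ and $0<Y<X$, then*
$$E(X,Y):=-\mu\log X+d\log Y+y\,\frac{(1-Y)(X-1)}{X-Y}\le2j_d(\mu,y).$$

**Proof.** By homogeneity and continuity, assume $\mu=1$ and $d>0$.

(a) On the triangle $0<Y<X<1$, put $\kappa=(1-X)/(1-Y)$. The critical point equations of $E$ are
$$X=(1-\kappa)^2/y,\qquad Y=dX/\kappa^2.$$
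Substituting in $1-\kappa=X-\kappa Y$ gives $y=(1-\kappa)(1-d/\kappa)$, and $X<1$ forces $\kappa>d/\kappa$. So a critical point exists exactly when $y<(1-\sqrt d)^2$. It is then $(X_*,Y_*)$, and the critical value is the expression in (a).

The derivative of this value in $y$ equals
$$\partial_yE(X_*,Y_*)=-\frac{\kappa_+-\kappa_-}{y}=-\frac{\sqrt{(1+d-y)^2-4d}}{y}.$$
The value tends to zero as $y\uparrow(1-\sqrt d)^2$. Integration proves (a).

(b) If $Y\ge1$, then $E\le0$. If $Y<1\le X$, the fraction in $E$ is at most $(X-1)/X\le\log X$, so again $E\le0$.

On the triangle, put $P=1-Y$. Convexity gives $-\log(1-\kappa P)\le-P\log(1-\kappa)$, whence
$$E\le P\Big[\log\frac1{1-\kappa}-\frac{y\kappa}{1-\kappa}\Big]+d\log(1-P).$$
The bracket is bounded above, tends to $0$ as $\kappa\to0$, and tends to $-\infty$ as $\kappa\to1$. Thus $\limsup E\le0$ at the boundary of the square $(P,\kappa)\in(0,1)^2$. A positive supremum is therefore attained at the critical point, and (a) applies. ∎

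**Lemma A.2.** *Let $u,u_i,u_i'$ be independent uniform unit vectors in $\mathbb R^d$, and let $g\sim N(0,I_d)$ be independent of them.*

*(a) If $a=r^{-1}\sum_{i\le r}\langle u_i,u_i'\rangle$, then $\Pr(|a|\ge t)\le2(1-t^2)^{r(d-1)/2}$ for $0\le t<1$.*

*(b) If $|\gamma|<1$ and $\sigma^2=1-\gamma^2$, the density of $\gamma\sqrt y\,u+\sigma g$ relative to $N(0,I_d)$ is at most $\sigma^{-1}e^{h_{d-1}(y)}$.*

**Proof.** Let $\varphi(\xi)=\log\mathbb Ee^{\xi\langle e_1,u\rangle}$ for $\xi\ge0$. We claim that
$$\varphi(\xi)\le\sup_{0\le t<1}\Big\{\xi t+\frac{d-1}2\log(1-t^2)\Big\}. \tag{10}$$
This is an integrated Bessel ratio bound (cf. [24]), and it is immediate for $d=1$. For $d>1$, the function $w\mapsto\mathbb Ee^{\langle w,u\rangle}$ equals its own Laplacian, so
$$\varphi''+\varphi'^2+(d-1)\varphi'/\xi=1.$$
As $\varphi''\ge0$, the derivative $\varphi'$ is at most the positive root $t$ of $(d-1)t=\xi(1-t^2)$. This root is the derivative of the right side of (10). Both sides vanish at $0$, which proves (10).

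Chernoff's bound with $\xi=(d-1)t/(1-t^2)$ now gives (a).

For (b), assume $\gamma\ge0$ by symmetry. By (10), the density at a point of norm $R$ is at most
$$\sup_t\ \sigma^{-d}(1-t^2)^{(d-1)/2}\exp\Big(\frac{-\gamma^2R^2+2\gamma R\sqrt y\,t-\gamma^2y}{2\sigma^2}\Big).$$
Maximize over $R$ and write $1-t^2=\sigma^2w$. The result is at most
$$\sigma^{-1}\sup_{w>0}w^{(d-1)/2}e^{y(1-w)/2}=\sigma^{-1}e^{h_{d-1}(y)}.\qquad∎$$

## Appendix B

**The proof of Theorem 2.1.** (a) For $|S|=s$, let $\zeta_S$ be the minimum of $\|Aw\|$ over unit vectors in the cone
$$\mathcal C_S=\Big\{w:\sum_{i\notin S}\|w_i\|\le\sum_{i\in S}\|w_i\|\Big\}.$$
If $\overline x$ is supported in $S$, the error $w$ of (3) lies in $\mathcal C_S$ and satisfies $\|Aw\|\le2\eta$. It suffices to prove $\min_S\zeta_S\ge c\sqrt n$.

Let $g_0\in\mathbb R$, $g\in\mathbb R^n$ and $z\in\mathbb R^{md}$ be independent standard Gaussians, independent of $A$. Let $W$ be the maximum of $\langle z,w\rangle$ over unit vectors in $\mathcal C_S$. Gordon's min–max comparison [21] states that $\zeta_S+g_0$ stochastically dominates $\|g\|-W$. Hence, for $\xi\ge0$,
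$$\mathbb Ee^{-\xi\zeta_S}\le e^{-\xi^2/2}\,\mathbb Ee^{-\xi\|g\|}\,\mathbb Ee^{\xi W}. \tag{11}$$

Put $t=y_*/\mu$, which is bounded below by a positive constant. Take $\kappa_\pm,X_*,Y_*$ from Lemma A.1(a), with $(d,y)$ replaced by $(d/\mu,t)$. With $\ell=\sqrt{n/t}$, set
$$\xi=\ell(\kappa_+-\kappa_-),\quad R_1=\ell(1-\kappa_+),\quad R_2=\ell\kappa_+(1-\kappa_-),\quad R_3=\ell t=\sqrt{sy_*}.$$
Direct substitution gives
$$R_1^2=nX_*=n-\xi R_1,\qquad R_2-R_1-\xi=-R_3,$$
$$1-\frac\xi{R_2}=Y_*,\qquad\frac{\xi}{R_2+R_3}=1-X_*\le1-t.$$

We have $\Pr(\|g\|\le R)\le e^{-h_n(R^2)}$ for $R\le\sqrt n$, and $-\xi R-h_n(R^2)$ is maximized at $R_1$. Integrating the tail gives
$$\mathbb Ee^{-\xi\|g\|}\le(1+\xi\sqrt n)\,e^{-\xi R_1/2}X_*^{n/2}. \tag{12}$$

Let $D=\sum_{i\notin S}(\|z_i\|-\sqrt{y_*})_+^2$. The cone inequality and Cauchy–Schwarz give
$$W\le\sqrt{(\|z_S\|+R_3)^2+D}\le R_3+\frac{R_2}2+\frac{\|z_S\|^2}{2R_2}+\frac D{2(R_2+R_3)}.$$
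The function $R\mapsto h_d(R^2)$ is $1$-strongly convex and increases for $R\ge\sqrt d$. Hence $\Pr(\|z_i\|>\sqrt{y_*}+R)\le e^{-\Lambda-R^2/2}$ for $R\ge0$, and
$$\mathbb Ee^{(1-t)D/2}\le(1+e^{-\Lambda}/t)^m\le e^{s/t}.$$
It follows that
$$\mathbb Ee^{\xi W}\le e^{\xi R_3+\xi R_2/2+s/t}\,Y_*^{-sd/2}. \tag{13}$$

Combine (11)–(13) with $\xi R_3=n(\kappa_+-\kappa_-)$ and Lemma A.1(a). This yields
$$\mathbb Ee^{-\xi\zeta_S}\le\exp\big(-sj_d(\mu,y_*)+o(n)\big).$$
Since $\alpha>1$, compactness gives $j_d(\mu,y_*)\ge\Lambda+c_0\mu$ for a constant $c_0>0$. Also $\xi=O(\sqrt n)$, and there are at most $e^{s\Lambda+s}$ supports. Markov's inequality and a union bound give $\min_S\zeta_S\ge c\sqrt n$ with probability at least $1-e^{-c_0n/2}$.

(b) In both cases, $n\ge(2+2\epsilon_1)sd$ for a constant $\epsilon_1>0$. Take $\nu=2n\epsilon_1s/\eta^2$. The objective in (2) is at most $(1+\epsilon_1)s$ at $\overline x$. So $\widehat x-\overline x$ has at most $(2+\epsilon_1)s$ nonzero groups, and $\|A(\widehat x-\overline x)\|\le C\eta$.

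An $n\times k$ standard Gaussian matrix with $2\le k\le n$ satisfies [22, Proposition A.3]
$$\Pr(\sigma_{\min}\le t\sqrt n)\le\Big(\frac{ent}{n-k+1}\Big)^{n-k+1}.$$
Here $n-k\ge cn$, and the number of supports is $e^{O(s\Lambda)}=e^{O(n)}$. A union bound with a small constant $t$ completes the proof. ∎

## Appendix C

Let $P_r$ be the law under $\mathbb P$ of $r$ of the planted groups. Let $V_r$ be one plus its $\chi^2$-divergence from the standard Gaussian law, with $V_0=1$. Write
$$Z_k=\int_{-1}^1(1-q^2)^{(k-3)/2}\,dq\sim\sqrt{2\pi/k}.$$
By (6), $n-sd\ge\delta n$.

**Lemma C.1.** *For $1\le r\le s$, let $\rho=\gamma^2r/s$, and let $a$ be as in Lemma A.2(a). Then $V_r\le\mathbb EF_r(a)$, where*
$$F_r(a)=\frac{(1-\rho^2a^2)^{-(n-2)/2}}{(1-\rho)Z_n}\int_{-1}^1(1-q^2)^{(n-rd-3)/2}e^{ry\Delta}\,dq,$$
$$\Delta=\frac{q(a-q)}{1-q^2}-\frac{\rho(a-q)^2}{(1-\rho)(1-q^2)}=\frac{(a-q)(q-\rho a)}{(1-\rho)(1-q^2)}.$$

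**Proof.** Let $u\in\mathbb R^{rd}$ stack the $r$ directions, and put $\widehat u=u/\sqrt r$. For $\vartheta\ge0$, let $P^\vartheta$ be the law of
$$A^\vartheta=\omega(\sqrt y\,u+\vartheta g)^T+(I-\omega\omega^T)G(I-\rho\widehat u\widehat u^T)^{1/2}.$$
By (8) and $\beta=\gamma^4$, the law $P_r$ is that of $\gamma A^0+\sigma G'$, with $G'$ an independent standard Gaussian matrix. This operation preserves the standard Gaussian law. By data processing and weak lower semicontinuity of $\chi^2$,
$$V_r\le\liminf_{\vartheta\downarrow0}\,\big(1+\chi^2(P^\vartheta)\big).$$

Take independent copies $(\omega,u)$ and $(\omega',u')$. Put $q=\langle\omega,\omega'\rangle$ and $a=\langle\widehat u,\widehat u'\rangle$. Then $1+\chi^2(P^\vartheta)$ is the average of the Gaussian inner product of the two conditional likelihood ratios. Each row direction orthogonal to $\omega$ contributes to the first ratio the factor
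$$\psi_u(w)=(1-\rho)^{-1/2}\exp\Big(-\frac{\rho\langle w,\widehat u\rangle^2}{2(1-\rho)}\Big).$$
The $n-2$ directions orthogonal to both $\omega$ and $\omega'$ therefore each contribute $\mathbb E\psi_u\psi_{u'}=(1-\rho^2a^2)^{-1/2}$.

Under the Gaussian law, the rows in directions $\omega$ and $\omega'$ are $q$-correlated. Their joint density relative to independent rows is
$$\mathcal M_q(z,z')=(1-q^2)^{-rd/2}\exp\Big(\frac{2q\langle z,z'\rangle-q^2(\|z\|^2+\|z'\|^2)}{2(1-q^2)}\Big).$$
So the remaining plane contributes
$$\mathbb E\Big[\mathcal M_q(z,z')\,\psi_u\Big(\frac{z'-qz}{\sqrt{1-q^2}}\Big)\psi_{u'}\Big(\frac{z-qz'}{\sqrt{1-q^2}}\Big)\Big],$$
where $z=\sqrt y\,u+\vartheta g$ and $z'=\sqrt y\,u'+\vartheta g'$.

The integrand is at most $(1-\rho)^{-1}(1-q^2)^{-rd/2}e^{(\|z\|^2+\|z'\|^2)/4}$, and $q$ has density $(1-q^2)^{(n-3)/2}/Z_n$. Dominated convergence applies as $\vartheta\downarrow0$. At $\vartheta=0$ the integrand equals $(1-\rho)^{-1}(1-q^2)^{-rd/2}e^{ry\Delta}$, which proves the lemma. ∎

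The next bound is linear in $r$ at the exponential scale. It is the reason the lower bound reaches the threshold of Theorem 2.1.

**Lemma C.2.** *For $1\le r\le s$, we have $V_r\le C^rn^{3/2}e^{rj_{d-1}(\mu,y)}$.*

**Proof.** For $0<|q|<1$, define
$$X_0=\frac{1-\rho^2a^2}{1-q^2},\qquad X=1+\frac{X_0-1}\rho,\qquad Y=\frac{1-a^2}{1-q^2}.$$
Then
$$X-Y=\frac{(1-\rho)(q^2+\rho a^2)}{\rho(1-q^2)}>0.$$
Since $X_0=1-\rho+\rho X$, concavity gives $\log X_0\ge\rho\log X$. Moreover,
$$\frac{(1-Y)(X-1)}{X-Y}=\Delta\,\frac{(a+q)(q+\rho a)}{q^2+\rho a^2}=2\Delta+\Delta\,\frac{(a-q)(q-\rho a)}{q^2+\rho a^2}\ge2\Delta. \tag{14}$$

Put $\widetilde\mu=\gamma^2(n-r-3)/s$. Since $\gamma^2>1-\delta/2$ and $\mu\to\infty$, condition (6) gives $d\le y\le\widetilde\mu\le\mu$. Let $U=(1-a^2)^{-r(d-1)/2}$, with $U=1$ if $d=1$. By (14) and Lemma A.1(b),
$$\begin{aligned}
&(1-\rho^2a^2)^{-(n-2)/2}(1-q^2)^{(n-rd-3)/2}e^{ry\Delta}\\
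&\quad=U\,(1-\rho^2a^2)^{-(r+1)/2}\,X_0^{-(n-r-3)/2}\,Y^{r(d-1)/2}e^{ry\Delta}\\
&\quad\le UC^r\exp\Big(\frac r2\Big[-\widetilde\mu\log X+(d-1)\log Y+y\frac{(1-Y)(X-1)}{X-Y}\Big]\Big)\\
&\quad\le UC^re^{rj_{d-1}(\mu,y)}.
\end{aligned}$$
When $d=1$ the term $(d-1)\log Y$ is absent, and $Y=0$ is covered by continuity.

Thus $F_r(a)\le\overline FU$, where $\overline F=C^r\sqrt n\,e^{rj_{d-1}(\mu,y)}\ge1$. We also have $F_r(a)\le e^{Cn}$, because $\Delta\le1$, $ry\le n$ and $\rho\le\gamma^2$. Lemma A.2(a) gives $\Pr(U>w)\le2/w$ for $w\ge1$. Therefore
$$\mathbb EF_r(a)\le\overline F\,\mathbb E\min(U,e^{Cn})\le\overline F(1+2Cn).\qquad∎$$

**The proof of Theorem 4.1.** Given $S$, the likelihood ratio of $A$ depends only on $A_S$. For independent supports $S,S'$, integrating out the groups outside $S\cap S'$ gives
$$1+\chi^2(\mathbb P_A\|\mathbb Q)=\sum_{r=0}^sp_rV_r,\qquad p_r=\Pr(|S\cap S'|=r).$$
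For $r\ge1$, we have $p_r\le\binom sr(s/m)^r\le(es/r)^re^{-r\Lambda}$. Choose $C_1\ge1$ with $\mu\le C_1(d+\Lambda)$, and put $r_0=s/(8C_1)$.

For $r\le r_0$, write $\Omega=ra$. We use the inequality $\Delta\le q(a-q)/(1-q^2)\le qa$. A coordinate of a uniform unit vector in $\mathbb R^k$ has moment generating function at most $e^{\xi^2/(2k)}$. Since $rd\le n/2$ and $y\le\mu$, these facts give
$$F_r(a)\le\frac{Z_{n-rd}}{(1-\rho)Z_n}\exp\Big(n\rho^2a^2+\frac{y^2\Omega^2}{2(n-rd)}\Big)\le\frac{Z_{n-rd}}{(1-\rho)Z_n}\,e^{2\mu\Omega^2/s}. \tag{15}$$
The prefactor is bounded, and it tends to $1$ when $r/s\to0$. The variable $\Omega$ is sub-Gaussian with variance proxy $r/d$, so
$$\mathbb Ee^{t\Omega^2}\le(1-2tr/d)^{-1/2}\qquad\text{for }0\le t<d/(2r). \tag{16}$$
We split the sum into three ranges.

*Range $r\le s/\Lambda^2$.* Here $\mu r/(sd)=O(1/\Lambda)$. By (15) and (16), $V_r\le1+o(1)$ uniformly. These terms contribute at most $1+o(1)$.

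*Range $s/\Lambda^2<r\le r_0$.* Since $|\Omega|\le r$,
$$e^{2\mu\Omega^2/s}\le e^{r\Lambda/4}\,e^{2C_1d\Omega^2/s}.$$
By (16), the last factor has mean at most $\sqrt2$. These terms contribute at most
$$C\sum_{r\ge1}\big(e\Lambda^2e^{-3\Lambda/4}\big)^r=o(1).$$

*Range $r>r_0$.* Lemma C.2 and (6) give $p_rV_r\le n^{3/2}(Ce^{-\delta\Lambda})^r$. Since $r_0\asymp s$ and $n=O(s^2)$, these terms contribute $o(1)$.

Hence $1+\chi^2(\mathbb P_A\|\mathbb Q)\le1+o(1)$. ∎

**The proof of Theorem 4.3.** First let $\alpha\ge\alpha_0$. Choose $\beta$ as in Section 3 with $2\sqrt{1-\beta}\le\epsilon_0$. By Theorem 4.1 and Lemma 3.2, it suffices to show that, with $\mathbb P$-probability $1-o(1)$, the first $\overline k=\lfloor M^{1/5}\rfloor$ iterates vanish on $S$.

Run the method with the additional constraint $x_S=0$, and let $r^k$ be its residuals. They depend only on $(S,A_{S^c},\omega)$.

Almost surely, no vector $w$ satisfies $\|A_i^Tw\|=1$ for $n+1$ different $i\notin S$. Indeed, these equations define a manifold of codimension $n+1$ in $(A_{S^c},w)$, whose projection onto $A_{S^c}$ is a null set. A group that becomes active for the first time at stage $k$ satisfies $\|A_i^Tr^k\|=\lambda^k$. So each stage activates at most $n$ new groups.

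Choose $\theta$ with $\Pr(\|g\|>\theta)=p:=\sqrt M/m$ for $g\sim N(0,I_d)$. The sets
$$\{X\in\mathbb R^{n\times d}:\|X^Tw\|>\theta\},\qquad\|w\|=1,$$
have Gaussian measure $p$. They are halfspaces in $XX^T$, so their VC dimension is at most $n^2+1$. By the $\varepsilon$-net theorem [23], if $\ell\ge8/p$, then $\ell$ independent samples miss one of these sets with probability at most $2(2\ell+1)^{n^2+1}2^{-p\ell/2}$.

Split $S^c$ into $\overline kn$ batches of size at least $m/(3\overline kn)$. Since $n=m^{o(1)}$ and $M\ge m^{\delta/2}$, with probability $1-o(1)$ every batch meets every one of these sets. At each stage $k\le\overline k$, some batch contains no previously active group. All its groups satisfy $\|A_i^Tr^k\|\le\lambda^k$, and therefore
$$\lambda^k>\theta\|r^k\|. \tag{17}$$

Now condition on $(S,A_{S^c},\omega)$. Fix $i\in S$ and a unit vector $w$, and put $q=\langle w,\omega\rangle$. By (8), given $u_i$, the vector $A_i^Tw$ is Gaussian with mean $q\gamma\sqrt y\,u_i$ and covariance
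$$(1-q^2\gamma^2)I-(1-q^2)\tfrac\beta su_iu_i^T.$$
Its density is at most twice the density obtained by dropping the rank-one term. By Lemma A.2(b), with $q\gamma$ in place of $\gamma$, the law of $A_i^Tw$ has density at most $1/\tau$ relative to $N(0,I_d)$. Hence
$$\Pr\big(\|A_i^Tr^k\|>\theta\|r^k\|\ \text{ for some }i\in S,\ k\le\overline k\big)\le\frac{s\overline kp}{\tau}=O(sM^{-3/10})=o(1).$$

With (17), this gives $\|A_i^Tr^k\|<\lambda^k$ for all $i\in S$ and $k\le\overline k$. Each constrained iterate is then optimal without the constraint. All minimizers share the same residual, so all of them vanish on $S$. The two solution sets coincide, and by induction so do the two runs.

If $\alpha<\alpha_0$, use the planted law for $\alpha_0$, with $\beta$ closer to $1$, and keep its first $n$ rows. The same argument applies after padding the residuals with zeros. ∎
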